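# A Short Convergence Proof for a Branch and Bound Algorithm for the Sum of Concave-Convex Ratios Problem

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the convergence theorem for the branch and bound algorithm of Zhou and Yang, which maximizes a sum of $p$ concave-convex ratios with positive numerators and denominators over a compact convex set. The algorithm is unchanged and, as in the original, its subproblems are solved exactly. One algebraic identity yields both the validity of the relaxation and a bound on its error. Convergence of the bounds then follows from one chain of inequalities, along the whole sequence of iterations. For each fixed problem, the same chain shows that $O(\varepsilon^{-p})$ iterations reduce the gap between the bounds to $\varepsilon$. An example shows that this exponent is sharp.

## 1. Introduction

The problem studied here is

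$$
\text{(P)}\qquad v=\max_{x\in X} f(x),\qquad f(x)=\sum_{i=1}^{p}\frac{f_i(x)}{g_i(x)}, \tag{1}
$$

where $p\ge 2$, the set $X\subseteq R^n$ is nonempty and compact, and all $f_i,g_i$ are continuous and positive on $X$. In the concave-convex problem, $X$ is also convex, each $f_i$ is concave, and each $g_i$ is convex. These further assumptions make the subproblems below convex programs, but the proofs do not use them.

Branch and bound methods for sums of ratios often branch in a space whose dimension depends only on $p$; see Benson [1]. Zhou and Yang [2], motivated by Benson's work on multiplicative programs [3], proposed such a method for (P). Their main result is its convergence [2, Theorem 10], and their proof is the only one of that theorem known to us. It uses envelopes of quadratic and bilinear functions, obtains limit rectangles from a subdivision lemma of Tuy [4], and passes to the limit in the relaxed problems along successive subsequences.

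Several ideas used below are known. The reformulation in Section 2 is that of [2]. A transformation of this kind appears in Benson [5], and Shen and Yu [6], who call it the quadratic transform, justify it by completing the square, as we do. The bilinear inequalities in the relaxation are McCormick's [7]. Estimating the bounding error by the size of a region is standard; see Schöbel and Scholz [8]. Zhang [9, Theorems 4.1 and 4.2] combines such an estimate with a comparison of volumes to analyze a simplicial algorithm for multiplicative programs, and that analysis is the closest in outline to ours.

Our contribution is a simpler proof of the theorem in [2]. First, we write the difference between the relaxed and true objectives as a sum of three terms, from which both required estimates can be read off. No property of envelopes is needed. Second, we count the large rectangles directly, so there are no limit rectangles, limits of relaxed problems, or successive subsequences. No result from [2] or from general branch and bound theory is invoked. Finally, the argument gives more than the original statement: it applies to the whole sequence of iterations and gives an iteration bound of the correct worst-case order.

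Section 2 treats the equivalent program and Section 3 its relaxation. Section 4 states the algorithm and proves the theorem. Section 5 contains the sharpness example, and Section 6 concludes.

## 2. Equivalent Program

Throughout, $i$ runs over $1,\dots,p$. Put

$$
h_i(x)=\frac{\sqrt{f_i(x)}}{g_i(x)},\qquad U_i^0=\max_{x\in X}h_i(x),\qquad H^0=\prod_i\,[0,U_i^0].
$$

For $x\in X$ and $u\in H^0$, define

$$
\Phi(x,u)=\sum_i\Big[2u_i\sqrt{f_i(x)}-u_i^2g_i(x)\Big]
=f(x)-\sum_i g_i(x)\big(u_i-h_i(x)\big)^2. \tag{2}
$$

The algorithm works on the problem

$$
\text{(P1)}\qquad \max_{u\in H^0}\varphi(u),\qquad \varphi(u)=\max_{x\in X}\Phi(x,u).
$$

Let $\bar t_i=\max_X\sqrt{f_i}$ and fix $\bar s_i\ge\max_X g_i$. Let $Z$ be the compact set of points $y=(s,t,u,x)$ with

$$
x\in X,\qquad u\in H^0,\qquad 0\le t_i\le\sqrt{f_i(x)},\qquad g_i(x)\le s_i\le\bar s_i,
$$

and put

$$
\psi(y)=\sum_i\big[2u_it_i-u_i^2s_i\big].
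$$

Write $y(x,u)$ for the point of $Z$ with $t_i=\sqrt{f_i(x)}$ and $s_i=g_i(x)$, so that $\psi(y(x,u))=\Phi(x,u)$.

**Proposition 1.**

*(i) Every $y=(s,t,u,x)\in Z$ satisfies $\psi(y)\le\varphi(u)\le v$ and $\psi(y)\le f(x)\le v$.*

*(ii) If $x^*$ solves (P) and $u^*=h(x^*)$, then $\psi(y(x^*,u^*))=\varphi(u^*)=v$, and $u^*$ solves (P1).*

*(iii) If $u^*$ solves (P1) and $x^*$ maximizes $\Phi(\cdot,u^*)$ on $X$, then $x^*$ solves (P) and $u^*=h(x^*)$.*

*Proof.* Since $u\ge0$, we have $\psi(y)\le\Phi(x,u)$. By (2), $\Phi(x,u)\le f(x)\le v$ on $X\times H^0$. This gives (i). In (ii) the squares in (2) vanish, and (i) gives the rest. In (iii) we have $\Phi(x^*,u^*)=v$ by (ii), so (2) forces $f(x^*)=v$ and $u^*=h(x^*)$. $\square$

Parts (ii) and (iii) contain the equivalence theorem [2, Theorem 5].

## 3. Relaxation Problem for Problem (P1)

Let $H=\prod_i[L_i,U_i]\subseteq H^0$ with $L_i<U_i$. Put $K_i=L_i+U_i$ and $d(H)=\max_i(U_i-L_i)$. With redundant constraints omitted, the relaxation [2, (40)] is

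$$
\text{PR1}(H)\qquad
\begin{aligned}
\mathrm{UB}(H)=\max\quad&\sum_i\Big[2r_i-K_iz_i+\tfrac14K_i^2s_i\Big]\\
\text{s.t.}\quad&0\le r_i\le U_it_i,\qquad r_i\le \bar t_iu_i+L_it_i-\bar t_iL_i,\\
&z_i\ge L_is_i,\qquad z_i\ge \bar s_iu_i+U_is_i-\bar s_iU_i,\\
&y=(s,t,u,x)\in Z,\qquad u\in H.
\end{aligned}
$$

For fixed $y$, it is best to set $r_i$ to the smaller of its two nonnegative upper bounds and $z_i$ to the larger of its two lower bounds. What remains is a continuous function of $y$ on a nonempty compact set, so the maximum is attained. Let $y^H=(s^H,t^H,u^H,x^H)$ be the $y$-part of any optimal solution, and put

$$
C=2\sum_i\big(\bar t_i+U_i^0\bar s_i\big).
$$

**Lemma 2.** *For every $y=(s,t,u,x)\in Z$ with $u\in H$,*

$$
\psi(y)\le \mathrm{UB}(H)\le\psi(y^H)+C\,d(H). \tag{3}
$$

*Proof.* Fix $i$ and drop it from the notation. The $i$th term of the relaxed objective minus the $i$th term of $\psi$ is

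$$
\Big[2r-Kz+\tfrac14K^2s\Big]-\big[2ut-u^2s\big]
=2(r-ut)+K(us-z)+\Big(u-\tfrac K2\Big)^2s. \tag{4}
$$

Given $y$, take $r=ut\ge0$ and $z=us$. This choice is feasible, because the other four constraints on $r$ and $z$ have the nonnegative slacks

$$
(U-u)t,\qquad(\bar t-t)(u-L),\qquad(u-L)s,\qquad(\bar s-s)(U-u). \tag{5}
$$

It makes (4) nonnegative, and summing over $i$ gives the first inequality.

For the second, put $w=U-L$. At every feasible point, $r\le Ut$ gives $r-ut\le wt$, and $z\ge Ls$ gives $us-z\le ws$. Also $|u-K/2|\le w$. Hence (4) is at most

$$
2wt+Kws+w^2s=2w(t+Us).
$$

Sum this over $i$ at the optimal solution. $\square$

## 4. Algorithm and Convergence

Sections 4.1–4.3 restate the algorithm of [2]. Ties may be broken arbitrarily.

### 4.1. Branching Rule

To *bisect* a rectangle is to cut it in two at the midpoint of a longest edge. The *generated* rectangles are $H^0$ and the halves produced during the run.

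### 4.2. Lower Bound and Upper Bound

Problem PR1$(H)$ is solved when $H$ is generated, which gives $\mathrm{UB}(H)$ and $y^H$. The lower bound $\mathrm{LB}_k$ is the largest value of $\varphi(u^H)$ over the rectangles generated through iteration $k$. The *incumbent* $\hat u^k$ is one of these points $u^H$ attaining it. Let $\hat x^k$ maximize $\Phi(\cdot,\hat u^k)$ on $X$, and put $\hat y^k=y(\hat x^k,\hat u^k)$. Thus $\psi(\hat y^k)=\mathrm{LB}_k$, and $\mathrm{LB}_k$ is nondecreasing.

### 4.3. Branch and Bound Algorithm

*Step 0.* Solve PR1$(H^0)$ and compute $\mathrm{LB}_0$. Put $Q^0=\{H^0\}$ and $\mathrm{UB}_0=\mathrm{UB}(H^0)$.

*Iteration $k=1,2,\dots$*

*Step $k$.1.* If $\mathrm{UB}_{k-1}=\mathrm{LB}_{k-1}$, stop and return $\hat u^{k-1}$ and $\hat x^{k-1}$.

*Step $k$.2.* Bisect $H^{k-1}$, solve PR1 on both halves, and compute $\mathrm{LB}_k$.

*Step $k$.3.* Form $Q^k$ from $Q^{k-1}$ by replacing $H^{k-1}$ with its halves and then deleting every $H$ with $\mathrm{UB}(H)\le\mathrm{LB}_k$.

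*Step $k$.4.* If $Q^k$ is empty, put $\mathrm{UB}_k=\mathrm{LB}_k$. Otherwise select $H^k\in Q^k$ with the largest upper bound and put $\mathrm{UB}_k=\mathrm{UB}(H^k)$.

### 4.4. Convergence

For $\delta>0$, put $N(\delta)=\prod_i\max\{1,\,2U_i^0/\delta\}$.

**Lemma 3.** *At most $N(\delta)-1$ rectangles with $d(H)>\delta$ are ever bisected.*

*Proof.* Call these rectangles large. The parent of a large rectangle is large. Therefore the first $m$ bisections of large rectangles can be performed on their own, and they cut $H^0$ into $m+1$ pieces. Only edges longer than $\delta$ are halved, so the $i$th edge of each piece has length at least $\min\{U_i^0,\delta/2\}$. Comparing volumes gives $m+1\le N(\delta)$. $\square$

Write $y^k=y^{H^k}$ for the relaxed solution on the selected rectangle.

**Theorem 4.** *Let $X$ be nonempty and compact, let all $f_i,g_i$ be continuous and positive on $X$, and suppose that the algorithm does not stop.*

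*(a) As $k\to\infty$, we have $\mathrm{UB}(H^k)-\psi(y^k)\to0$, and $\psi(y^k)$, $\mathrm{LB}_k$, and $\mathrm{UB}_k$ all tend to $v$.*

*(b) For $k$ in any infinite set of indices, let $\tilde y^k\in Z$ satisfy $\psi(\tilde y^k)\ge\psi(y^k)$. Then every accumulation point $y=(s,t,u,x)$ of $\{\tilde y^k\}$ maximizes $\psi$ on $Z$, its component $u$ solves (P1), and its component $x$ solves (P). This applies to both $\{y^k\}$ and $\{\hat y^k\}$. In particular, every accumulation point of $\{\hat u^k\}$ solves (P1).*

*Proof.* The rectangles in $Q^k$ and those deleted through iteration $k$ together cover $H^0$. Each satisfies $\mathrm{UB}(H)\le\mathrm{UB}_k$: this is the selection rule for members of $Q^k$, while a deleted rectangle has $\mathrm{UB}(H)\le\mathrm{LB}_k\le\mathrm{UB}_k$ by Steps $k$.3 and $k$.4. One of these rectangles contains the point $u^*$ of Proposition 1(ii), so Lemma 2 gives $v\le\mathrm{UB}_k$.

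Proposition 1(i) gives $\psi(y^k)\le\varphi(u^{H^k})\le\mathrm{LB}_k\le v$. Applying Lemma 2 to $H^k$, we obtain

$$
\boxed{\ \psi(y^k)\le\mathrm{LB}_k\le v\le\mathrm{UB}_k=\mathrm{UB}(H^k)\le\psi(y^k)+C\,d(H^k).\ } \tag{6}
$$

The rectangles $H^k$ are distinct and all are bisected, so $d(H^k)\to0$ by Lemma 3. Now (6) proves (a).

In (b), we have $\psi(y^k)\le\psi(\tilde y^k)\le v$, so $\psi(\tilde y^k)\to v$. An accumulation point $y$ therefore lies in $Z$ and has $\psi(y)=v$. Proposition 1(i) then gives $\varphi(u)=f(x)=v$ and all three optimality statements. The points $\hat y^k$ qualify because $\psi(\hat y^k)=\mathrm{LB}_k\ge\psi(y^k)$. Since $Z$ is compact, every accumulation point of $\{\hat u^k\}$ is the $u$-component of an accumulation point of $\{\hat y^k\}$. $\square$

**Remark 5.** Theorem 4 contains [2, Theorem 10]. Part (a) of that theorem concerns a strictly nested sequence of boxes $[0,\bar s]\times[0,\bar t]\times H$, with $H$ generated, and asserts that $\mathrm{UB}(H)-\psi(y^H)\to0$ along some subsequence. A generated rectangle that properly contains another is its ancestor and so was selected. Every such nested sequence thus corresponds to a subsequence of $\{H^k\}$, and Theorem 4(a) gives the limit along all of it.

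Part (b) of that theorem concerns a sequence that its proof identifies as the incumbent solutions. These points are feasible and have $\psi$-value at least that of the corresponding relaxed solutions [2, (56)], which is the hypothesis of Theorem 4(b).

**Corollary 6.** *Let $X$, $f_i$, and $g_i$ be as in Theorem 4, and let $\varepsilon>0$. Every run, finite or infinite, reaches an index $k\le N(\varepsilon/C)-1$ with $\mathrm{UB}_k-\mathrm{LB}_k\le\varepsilon$, and then $f(\hat x^k)\ge v-\varepsilon$. If the algorithm stops, the points it returns solve (P1) and (P).*

*Proof.* The derivation of (6) applies whenever $H^k$ is defined, and that of $\mathrm{LB}_k\le v\le\mathrm{UB}_k$ applies even when $Q^k$ is empty. If $\mathrm{UB}_k-\mathrm{LB}_k>\varepsilon$, then $H^k$ is defined, is bisected next, and has $d(H^k)>\varepsilon/C$ by (6). Lemma 3 allows at most $N(\varepsilon/C)-1$ such indices. The remaining claims follow from

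$$
f(\hat x^k)\ge\varphi(\hat u^k)=\mathrm{LB}_k\ge v-(\mathrm{UB}_k-\mathrm{LB}_k).\qquad\square
$$

## 5. An Example

The following example is not needed for the convergence proof. It shows that the exponent $p$ in the number of iterations needed to close the gap cannot be lowered.

**Example 7.** Let $p\ge2$, $X=[1,4]^p$, $f_i(x)=g_i(x)=x_i$, and $\bar s_i=4$. Then $v=p$, $H^0=[0,1]^p$, and $\bar t_i=2$. Let $\varepsilon=2^{-j}$ for an integer $j\ge2$. We show that

$$
\mathrm{UB}_k-\mathrm{LB}_k\le\varepsilon\quad\Longrightarrow\quad k+1\ge(4\varepsilon)^{-p}. \tag{7}
$$

Divide $H^0$ into grid cubes of side $\varepsilon$, and call those contained in $B=[3/4,1]^p$ *cells*. Suppose that a rectangle $H$ contains a cell with center $u$. Take

$$
x_i=s_i=u_i^{-2},\qquad t_i=u_i^{-1},\qquad z_i=u_is_i,\qquad r_i=u_it_i+\varepsilon/3.
$$

Here $1\le t_i\le4/3$, and both $u_i-L_i$ and $U_i-u_i$ are at least $\varepsilon/2$. The first two expressions in (5) are therefore at least $\varepsilon/3$, so this point is feasible for PR1$(H)$. Its $\psi$-value is $p$, and (4) gives

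$$
\mathrm{UB}(H)\ge p+\tfrac23p\varepsilon>v+\varepsilon.
$$

Now suppose that $\mathrm{UB}_k-\mathrm{LB}_k\le\varepsilon$. The $k+1$ rectangles that belong to $Q^k$ or have been deleted cover $H^0$ and satisfy $\mathrm{UB}(H)\le\mathrm{UB}_k\le v+\varepsilon$. Hence none contains a cell.

The edges of a generated rectangle are dyadic intervals whose lengths differ by a factor of at most two. If $d(H)>\varepsilon$, then $H$ is consequently a union of grid cubes, and it contains a cell whenever it meets the interior of $B$. So the interior of $B$, of volume $4^{-p}$, is covered by at most $k+1$ rectangles of volume at most $\varepsilon^p$. This proves (7).

## 6. Conclusion

The convergence theorem of Zhou and Yang follows from two identities, (2) and (4), and a count of bisections. With exactly solved subproblems, the argument needs only a nonempty compact feasible set and continuous positive numerators and denominators. It gives convergence of the bounds along the whole run and, for each fixed problem, a gap of at most $\varepsilon$ within $O(\varepsilon^{-p})$ iterations. This order is attained by an instance with affine numerators and denominators.

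## References

[1] H. P. Benson, "Global optimization algorithm for the nonlinear sum of ratios problem," *Journal of Optimization Theory and Applications*, vol. 112, no. 1, pp. 1–29, 2002.

[2] X. Zhou and J. Yang, "Global optimization for the sum of concave-convex ratios problem," *Journal of Applied Mathematics*, vol. 2014, Article ID 879739, 10 pages, 2014.

[3] H. P. Benson, "Global maximization of a generalized concave multiplicative function," *Journal of Optimization Theory and Applications*, vol. 137, no. 1, pp. 105–120, 2008.

[4] H. Tuy, *Convex Analysis and Global Optimization*, Kluwer Academic Publishers, Dordrecht, The Netherlands, 1998.

[5] H. P. Benson, "On the global optimization of sums of linear fractional functions over a convex set," *Journal of Optimization Theory and Applications*, vol. 121, no. 1, pp. 19–39, 2004.

[6] K. Shen and W. Yu, "Fractional programming for communication systems—Part I: power control and beamforming," *IEEE Transactions on Signal Processing*, vol. 66, no. 10, pp. 2616–2630, 2018.

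[7] G. P. McCormick, "Computability of global solutions to factorable nonconvex programs: Part I—convex underestimating problems," *Mathematical Programming*, vol. 10, pp. 147–175, 1976.

[8] A. Schöbel and D. Scholz, "The theoretical and empirical rate of convergence for geometric branch-and-bound methods," *Journal of Global Optimization*, vol. 48, pp. 473–495, 2010.

[9] B. Zhang, "Outer-space branch-and-bound algorithm for generalized linear multiplicative programs," arXiv:2312.15384.
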